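# Counterfactual Equations: Completeness of the ctf-Calculus for Sum–Product Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram implies many equations between counterfactual probabilities that are not identification formulas. We show that the counterfactual (ctf-) calculus of Correa and Bareinboim, with elementary algebra and probability axioms, derives every such equation between *flat* formulas. These formulas use addition, subtraction, multiplication, summation over domains, and division by nonvanishing expressions that contain no further division. They include all well-defined sums of products of conditional counterfactual probabilities. The result holds for every acyclic diagram and for positive models with finite domains. Domain sizes may be prescribed or left open, and an equation that holds for all sufficiently large open sizes has a single derivation. Validity of these equations is decidable. For inequalities with open domains, no effective calculus is sound and complete.

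## 1. Introduction

Reasoning about explanation and responsibility involves quantities that no experiment determines. A causal diagram can still say a great deal about how they are related. Consider a treatment $X$, a mediator $W$ and an outcome $Y$ in the diagram $X\to W\to Y$, $X\leftrightarrow Y$. If $W$ is binary, then

$$P(Y_x\ne Y_{x'})=P(W_x\ne W_{x'})\,P(Y_{W=0}\ne Y_{W=1}),\tag{1}$$

whatever the domains of $X$ and $Y$. Each of the three probabilities compares two worlds, and the equation fails when $W$ has a third value.

Correa & Bareinboim (2025) organized the constraints of a diagram into three rules: consistency, exclusion and independence. Their completeness theorem concerns identification, as do those for do-calculus (Huang & Valtorta, 2006; Shpitser & Pearl, 2006). It says that an identifiable query can be transformed into *some* formula in the data. It does not cover Equation (1), nor does it say that a given correct formula can be reached. We ask whether the rules derive every true equation.

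Whether exclusion and independence restrictions exhaust the content of a diagram is a long-standing question (Pearl, 2000; see Ibeling & Icard, 2023). Ibeling & Icard (2023) answered it for fixed domains and diagrams whose bidirected components are cliques. Evans (2018) determined the equality constraints on discrete observational distributions. Derivations in practice, however, contain summation signs and leave domain sizes unspecified. In that setting, entailment is undecidable (Ibeling et al., 2024). Freni et al. (2026) posed the verification of a proposed formula as an open problem already for interventions, and Tikka (2026) gave a sufficient test. The incompleteness theorem of Kivva et al. (2026) addresses a different matter, namely identifiable queries that have no rational formula.

Our contributions, for positive models with finite domains, are as follows.

1. **Completeness**: in every acyclic diagram, the ctf-calculus derives every valid equation between flat formulas with nonvanishing denominators. One derivation serves all sufficiently large sizes of the open domains.
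2. **Decidability**: validity of these equations is decidable, both for all large sizes and for all sizes. A derivation needs independences among no more worlds than a single term of the equation mentions.
3. **A limit**: with open domains, the valid inequalities are not recursively enumerable, even for the diagram $X\to Y$.

Nested quotients are covered when all domains are fixed, or when each denominator equals a ratio of division-free formulas. We do not settle arbitrary nested quotients over open domains. Proofs are in the appendix.

**Definitions and Background.** Fix an acyclic diagram $\mathcal G$ over $\mathbf V$, with directed and bidirected edges. The domain of $V$ is $\{0,\dots,d_V-1\}$, with $d_V\ge2$. A *model* is a structural causal model with mutually independent exogenous variables whose diagram is a subgraph of $\mathcal G$.

A *cell* is a counterfactual $V_{\mathbf p}$ whose subscript assigns values to exactly the parents of $V$. The cells of $V$ form its response function (Balke & Pearl, 1994), and probabilities of conjunctions of cells are the ctf-factors of Correa et al. (2021). A model is *positive* if the joint distribution of all cells has full support. In the *uniform model*, the cells are independent and uniform.

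## 2. Counterfactual Equations

We describe the formulas (Section 2.1), the derivations (Section 2.2), and coordinates in which the constraints of the diagram disappear (Section 2.3).

### 2.1. Formulas and Validity

Each variable is declared *fixed*, with a given $d_V$, or *open*. A statement holds *for large domains* if it holds whenever the sizes of all open variables exceed some threshold.

A *name* for a value of $V$ is a symbol or a constant. The constants are $0,\dots,d_V-1$ if $V$ is fixed, and all natural numbers if $V$ is open. Each name belongs to one variable. An *event* $\gamma$ is a finite conjunction of statements $Y_{\mathbf x}=y$, where $Y\notin\mathbf X$ and $\mathbf x,y$ consist of names.

**Definition 2.1** (Formulas). Formulas are built from rational numbers, equality indicators $\delta(a,b)$ and terms $P(\gamma)$ by $+$, $\times$, summation $\sum_v$ over a domain, and reciprocals $D^{-1}$. We call such a $D$ a *denominator*. A formula is

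- *polynomial* if it has no denominator;
- *flat* if all its denominators are polynomial;
- *proper* if, for large domains, its denominators are nonzero in every positive model under every assignment of values to symbols.

An equation between proper formulas is *valid* if, for large domains, it holds in every positive model under every assignment.

Denominators may contain symbols that are summed outside them, as in $\sum_zP(y_x\mid z,x')P(z)$. If a conditioning event is impossible for certain coincidences among names, the indicator of those coincidences can be added to its denominator. Nested counterfactuals are included, since unnesting turns their probabilities into polynomial formulas (Correa & Bareinboim, 2025, Corollary 2.2).

### 2.2. Derivations

An *instance* of a formula results from substituting names for free symbols.

**Definition 2.2** (Derivation). We write $\vdash E=E'$ if the equation follows by equational reasoning from the following axioms.

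**Algebra.**

- The axioms of a commutative $\mathbb Q$-algebra hold.
- $DD^{-1}=1$ when $D$ is an instance of a denominator of the equation, or is $d_V:=\sum_v1$.
- Sums are additive and commute with each other. Bound symbols may be renamed, and a factor without $v$ may be moved across $\sum_v$.
- $\delta(a,a)=1$, and $\delta(c,c')=0$ for different constants.
- $\delta(a,b)\,E[v:=a]=\delta(a,b)\,E[v:=b]$.
- $\sum_v\delta(v,a)=1$ when $a$ is not $v$. If $V$ is fixed, then $\delta(v,0)+\dots+\delta(v,d_V-1)=1$.

**Probability.** The order of conjuncts is immaterial, and $P(\top)=1$. With $y$ a new symbol,

$$\textstyle\sum_yP(Y_{\mathbf x}=y,\gamma)=P(\gamma),\qquad P(Y_{\mathbf x}=a,Y_{\mathbf x}=b,\gamma)=\delta(a,b)\,P(Y_{\mathbf x}=a,\gamma).$$

**Rule 1** (Consistency). $P(Y_{\mathbf{tx}}=y,\mathbf X_{\mathbf t}=\mathbf x,\gamma)=P(Y_{\mathbf t}=y,\mathbf X_{\mathbf t}=\mathbf x,\gamma)$.

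**Rule 2** (Independence). $P(\alpha,\beta)=P(\alpha)P(\beta)$ if $\alpha$ and $\beta$ are events about the cells of two disjoint sets of variables with no bidirected edge between them.

**Rule 3** (Exclusion). $P(Y_{\mathbf{xz}}=y,\gamma)=P(Y_{\mathbf z}=y,\gamma)$ if $\mathbf X\cap An(Y)=\emptyset$ in $\mathcal G_{\overline{\mathbf Z}}$.

These are instances of the three rules of the ctf-calculus. Our Rule 2 is the unconditional case in which two sets of cells are disconnected in the ancestral multi-world network. Completeness with this case implies completeness with the full rule.

A derivation is sound in every model in which its constants exist and its denominators are nonzero. In particular, derivable equations between proper formulas are valid.

*Example* 1 (Transmission through a mediator). For Equation (1), we have

$$\begin{aligned}
1-\sum_yP(y_x,y_{x'})
&=1-\sum_{y,w,w'}P(y_x,y_{x'},w_x,w'_{x'})&&\text{(Probability)}\\
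&=1-\sum_{y,w,w'}P(y_w,y_{w'},w_x,w'_{x'})&&\text{(R1, R3)}\\
&=\sum_{w,w'}P(w_x,w'_{x'})\Big(1-\sum_yP(y_w,y_{w'})\Big)&&\text{(R2, Probability).}
\end{aligned}$$

The bracket vanishes when $w=w'$. If $W$ is binary, it takes the same value in the two remaining terms, which gives (1). ∎

### 2.3. Free Coordinates and Networks

The *labels* of an expression are its free symbols and nonzero constants that belong to open variables. A *frame* $I$ is a finite set of labels. Let $\Delta_I$ be the product of $1-\delta(a,b)$ over all pairs of different names of the same variable, taken from $I$ and the zeros. It indicates that the labels take distinct nonzero values.

**Definition 2.3** (Pattern). A *pattern* $\alpha$ is a nonempty set of statements $V_{\mathbf p}=v$ about syntactically different cells, such that

1. all names of fixed variables are constants;
2. no right-hand side is the constant $0$;
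3. the set $\mathbf C(\alpha)$ of variables $V$ whose cells appear is connected by bidirected edges within $\mathbf C(\alpha)$.

Its *coordinate* is the formula

$$\tau(\alpha)=\Delta_{\mathrm{labels}(\alpha)}\Big(P(\alpha)-\prod_{(V_{\mathbf p}=v)\in\alpha}d_V^{-1}\Big).$$

A pattern is *ground* if all its names are constants.

Under an assignment, $\tau(\alpha)$ is zero if two labels collide or a label takes the value $0$. Otherwise it is the coordinate of a ground pattern.

**Lemma 2.4** (Free coordinates). *For any domain sizes, the vectors $(\tau(\alpha))_{\alpha\text{ ground}}$ of positive models fill a neighborhood of the origin, which is the vector of the uniform model.*

These are the connected-set parameters of Drton & Richardson (2008), applied to response functions. The proof perturbs the uniform model, following the idea of Evans (2018).

**Definition 2.5** (Network). A *network* $H$ over a frame $I$ is a finite multiset of patterns whose labels outside $I$ are symbols. These symbols are called *inner*, and networks that differ by renaming them are identified. The value of $H$ is

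$$y_H=\sum_{\text{inner symbols}}\ \prod_{\alpha\in H}\tau(\alpha).$$

A nonempty network is *connected* if it cannot be split into two nonempty parts with no common inner symbol.

Let $\Lambda=\mathbb Q[d_V^{\pm1}:V\text{ open}]$. Let $A(I)$ be the polynomial ring over $\Lambda$ with one indeterminate $y_H$ for each connected network over $I$. Its monomials correspond to all networks over $I$, and we read its elements as formulas.

**Lemma 2.6** (Normal form). *Let $D$ be a polynomial formula with no free symbol of a fixed variable, and let $I$ be a frame containing its labels. There is a unique $\widetilde D\in A(I)$ with $\vdash\Delta_ID=\Delta_I\widetilde D$, and it can be computed.*

Uniqueness rests on the classical argument for linear independence of homomorphism counts (see Lovász, 2012).

## 3. Completeness of the Counterfactual Calculus

**Theorem 3.1** (Completeness for flat equations). *Let $\mathcal G$ be any acyclic diagram, with any choice of fixed and open variables. An equation between proper flat formulas is valid if and only if it is derivable.*

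A conditional independence is a polynomial equation. So every valid counterfactual independence is derivable, including those that hold only at particular values or fixed domain sizes. Likewise, *every* correct proper flat estimand can be derived from its query.

The difficulty is division inside sums. A sum over an open domain has no common denominator that can be written down, so Lemma 2.6 does not apply directly. We write the difference of the two sides as a sum of terms $\sum_{k_1,\dots,k_m}F$, with $F$ rational in network values, and expand it around the uniform model.

In this expansion, only the outer symbols $k_j$ can occur in many patterns. Monomials in which all of them do so cannot cancel when $m$ is maximal and $F$ is symmetrized. Validity therefore forces $F=F_1+\dots+F_m$, where the denominator of $F_j$ avoids $k_j$. The sum over $k_j$ can then be moved into the numerator of $F_j$, and $m$ decreases. Power series serve only to show that this splitting exists. The derivation itself is finite.

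**Corollary 3.2** (Nested quotients). *Consider a valid equation between proper formulas. Suppose each denominator $D$ satisfies a valid equation $DB=C$, where $B,C$ are polynomial and $C^{-1}$ is proper. Then the equation is derivable, with division by these $C$ allowed. The hypothesis always holds when all variables are fixed.*

The hypothesis also holds when each denominator is an estimand of a nonvanishing conditional counterfactual probability. This is how nested quotients arise in identification algorithms.

**Theorem 3.3** (Decidability). *Given a diagram, a declaration of fixed and open variables, and an equation between flat formulas promised to be proper, an algorithm decides validity and returns a derivation if one exists.*

*Suppose moreover that the denominators are nonzero in positive models at all sizes where the constants of the equation exist. Then truth at all these sizes is decidable, and when it holds, finitely many derivations establish it.*

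Table 1 compares Theorem 3.1 with earlier completeness results.

| Result | Layer | Diagrams | Statements covered |
|---|---|---|---|
| Evans (2018) | $\mathcal L_1$ | All | Polynomial equalities, fixed domains |
| Huang & Valtorta; Shpitser & Pearl (2006) | $\mathcal L_2$ | All | One formula per identifiable effect |
| Ibeling & Icard (2023) | $\mathcal L_3$ | Bidirected components are cliques | Polynomial equalities and inequalities, fixed domains |
| Correa & Bareinboim (2025) | $\mathcal L_3$ | All | One formula per identifiable query |
| **Theorem 3.1** | $\mathcal L_3$ | All | All proper flat equations, fixed or open domains |

*Table 1.* Completeness results for causal diagrams.

The proof also shows which cross-world assumptions an equation needs. Say that a set of cells *fits in $k$ worlds* if there are $k$ assignments of names to $\mathbf V$ such that each subscript is a restriction of one of them. The case $k=1$ corresponds to the single-world assumptions of Richardson & Robins (2013).

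**Corollary 3.4** (Number of worlds). *Suppose each probability term of a valid equation between proper flat formulas has at most $k$ different subscripts. Then it has a derivation that applies Rule 2 only to sets of cells fitting in $k$ worlds. For every $k\ge2$, there is such an equation for which $k-1$ worlds do not suffice.*

Finally, no effective strengthening of the calculus extends Theorem 3.1 to inequalities.

**Theorem 3.5** (Inequalities). *In the diagram $X\to Y$, with $X$ open and $Y$ fixed of a suitable size, the set of polynomial formulas $E$ such that $E\ge0$ in all positive models with large domains is not recursively enumerable.*

The proof reduces from Hilbert's tenth problem, as Ioannidis & Ramakrishnan (1995) and Hatami & Norine (2011) did for homomorphism inequalities.

## 4. Conclusions

Consistency, exclusion and unconditional independence derive every valid equation between proper flat formulas, in every acyclic diagram (Theorem 3.1). This holds whether or not the quantities involved are identifiable, and the derivation can be found mechanically (Theorem 3.3). For inequalities over open domains, no such result is possible (Theorem 3.5).

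Arbitrary nested quotients over open domains are not settled here. By Lemmas 2.4 and 2.6, the three rules translate such an equation into an identity between unconstrained arrays. What remains is therefore a question about the algebra of finite sums.

## A. Proofs for Section 2

### A.1. Proof of Lemma 2.4

Fix $V$. For each assignment $b$ of nonzero values to some of the cells of $V$, let $1_b$ be its indicator. These indicators, including $1_\emptyset=1$, form a basis of the real functions of the response function of $V$. Indeed, they are the tensor product of one such basis for each cell.

Let $(\varphi_b)$ be the dual basis under the uniform expectation $\mathbb E_0$. Thus $\mathbb E_0[1_b\varphi_{b'}]$ is $1$ if $b=b'$ and $0$ otherwise. In particular, $\mathbb E_0\varphi_b=0$ for $b\neq\emptyset$. For a ground pattern $\beta$, let $\beta_V$ be its part on the cells of $V$.

For each ground pattern $\beta$, choose a rooted spanning tree of bidirected edges on $\mathbf C(\beta)$. Put a new independent fair sign on each of its edges. Let $\sigma_{\beta,V}$ be the product of these signs over the edges at $V$. For $S\subseteq\mathbf C(\beta)$, the product $\prod_{V\in S}\sigma_{\beta,V}$ is the product over the tree edges leaving $S$. Its mean is $1$ if $S$ is empty or all of $\mathbf C(\beta)$, and $0$ otherwise.

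Fix a small $\varepsilon>0$. Set $\varepsilon_{\beta,V}=t_\beta$ at the root and $\varepsilon_{\beta,V}=\varepsilon$ elsewhere. Given the signs, draw the response functions independently, that of $V$ with density

$$1+\sum_{\beta:\,V\in\mathbf C(\beta)}\varepsilon_{\beta,V}\,\sigma_{\beta,V}\,\varphi_{\beta_V}$$

relative to the uniform distribution. For small $t$ this is a positive model, since each sign is shared only across a bidirected edge. Averaging over the signs gives the joint density

$$1+\sum_\beta t_\beta\,\varepsilon^{|\mathbf C(\beta)|-1}\prod_{V\in\mathbf C(\beta)}\varphi_{\beta_V}+O(\|t\|^2).$$

At $t=0$ this is the uniform model. There, $\partial P(\alpha)/\partial t_\beta$ vanishes unless $\alpha_V=\beta_V$ for all $V\in\mathbf C(\beta)$, which implies $\beta\subseteq\alpha$. It is positive for $\beta=\alpha$. The Jacobian is thus triangular and invertible, and the inverse function theorem applies. ∎

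### A.2. Independence of Networks

Let $\mathbb K$ be the field of fractions of $\Lambda$.

**Lemma A.1.** *Assign values to the symbols of $I$ so that $\Delta_I=1$. Let $\sum_Hc_Hy_H$ be a finite combination of different networks over $I$, with $c_H\in\mathbb K$. If, for large domains, it is the zero polynomial in the ground coordinates, then every $c_H$ is zero.*

*Proof.* Suppose not. Among the networks with $c_H\ne0$, choose one with the most inner symbols. Give these symbols distinct nonzero values not taken by $I$. This produces a monomial in the ground coordinates.

Suppose a network $H'$ with $c_{H'}\neq0$ also produces this monomial. Its inner symbols must take all the chosen values. By maximality they do so bijectively, so $H'$ is a renaming of $H$.

The coefficient of the monomial is therefore a positive integer times $c_H$. So $c_H$ vanishes at all large integer arguments, and $c_H=0$, a contradiction. ∎

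### A.3. Proof of Lemma 2.6

All equations in Steps 1–4 are derivable.

*Step 1: splitting a sum.* Let $v\notin I$ be a symbol of an open variable $V$. Let $a$ range over $0$ and the names of $V$ in $I$. Since $\delta(v,a)\delta(v,a')=\delta(v,a)\delta(a,a')$, we have $\Delta_{I\cup\{v\}}=\Delta_I(1-\sum_a\delta(v,a))$. Hence, for any formula $E$,

$$\Delta_I\sum_vE=\Delta_I\sum_aE[v:=a]+\sum_v\Delta_{I\cup\{v\}}E.\tag{2}$$

We deduce that

$$\text{for each }G\in A(I\cup\{v\})\text{ there is }G'\in A(I)\text{ with }\textstyle\sum_v\Delta_{I\cup\{v\}}G=\Delta_IG'.\tag{3}$$

By (2), it suffices to consider $\sum_vy_H$ and $y_H[v:=a]$ for a network $H$.

- If $v$ is absent from $H$, these are $d_Vy_H$ and $y_H$.
- If $v$ is present, the first is the value of $H$ with $v$ made inner. The second is zero if $a=0$ or some pattern contains both $v$ and $a$. Otherwise it is the value of the renamed network.

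*Step 2: from events to cells.* Consider $P(\gamma)$, and merge conjuncts about the same counterfactual by the probability axioms. For each subscript $\mathbf x$ of $\gamma$ and each $W\notin\mathbf X$, add a conjunct $W_{\mathbf x}=w$ if none is present, and sum over the new symbol $w$.

Now process the conjuncts of each subscript in reverse topological order. When $W$ is reached, the conjuncts for its parents outside $\mathbf X$ still have subscript $\mathbf x$. Rule 1 adds their values to the subscript of $W$. Rule 3 then removes the variables of $\mathbf X$ that are not parents of $W$. Thus we may assume that all events in $D$ are about cells.

*Step 3: from cells to patterns.* Let $\alpha$ be an event about cells, with labels in $I$ and no symbol of a fixed variable. We find a normal form for $P(\alpha)$, for all frames at once. The induction is on the number of conjuncts, and then on the number of right-hand sides equal to $0$.

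- If a cell is repeated, merge the two conjuncts. Under $\Delta_I$, the resulting $\delta$ is $0$ or $1$.
- If $\alpha=(V_{\mathbf p}=0,\alpha')$, solve $P(\alpha')=\sum_vP(V_{\mathbf p}=v,\alpha')$ for the term $v=0$. To isolate it, write out the sum if $V$ is fixed, and use (2) if $V$ is open. The other terms come earlier in the induction, and (3) handles the remaining sum.
- Otherwise, Rule 2 factors $P(\alpha)$ into probabilities of patterns. Under $\Delta_I$, each is its coordinate plus an element of $\Lambda$.

*Step 4: general formulas.* Use induction on the size of $D$, again for all frames at once. Under $\Delta_I$, each $\delta$ is $0$ or $1$. Addition and multiplication are immediate. Sums over fixed variables are written out, and sums over open variables are handled by (2) and (3). Every step is effective.

*Uniqueness.* By soundness and Lemma 2.4, two normal forms give the same polynomial in the ground coordinates for large domains. They are equal by Lemma A.1. ∎

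Uniqueness implies that $\widetilde D$ does not depend on the frame. It also implies that $\widetilde D$ commutes with permuting symbols and with replacing a symbol by a new label.

## B. Proof of Theorem 3.1

Soundness was noted in Section 2.2. For completeness, subtract the two sides, so that the equation is $E=0$. Splitting into cases, we may assume that no symbol of a fixed variable is free.

### B.1. Presentations

For a frame $I$, consider the instances $D$ of denominators of $E$ that have labels in $I$ and no free symbol of a fixed variable. The constant term of $\widetilde D$ is the value of $D$ in the uniform model when $\Delta_I=1$. It is nonzero because $E$ is proper.

Let $R(I)$ be the ring obtained from $A(I)$ by inverting all these $\widetilde D$. It has two properties.

- Each element has a power series over $\mathbb K$ in finitely many indeterminates $y_H$, and is determined by this series.
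- Reading $\widetilde D^{-1}$ as $D^{-1}$, every identity in $R(I)$ is derivable after multiplication by $\Delta_I$. This follows by clearing denominators, since $\vdash\Delta_I\widetilde DD^{-1}=\Delta_I$.

A *term of rank $m$* over $I$ is a formula

$$\sum_{\mathbf k}\Delta_{I\cup\mathbf k}F,\qquad F\in R(I\cup\mathbf k),$$

where $\mathbf k=(k_1,\dots,k_m)$ lists symbols of open variables outside $I$. A *presentation* is a derivable equation between $\Delta_IE$ and a finite sum of terms.

A presentation exists for the frame of labels of $E$. To obtain it, write out the sums over fixed variables. Distribute products and move sums outward, leaving the denominators intact. Then apply (2) to each outer sum, and apply Lemma 2.6 to numerators and denominators.

We may merge terms whose lists contain the same number of symbols of each variable. We may also average $F$ over the permutations of $\mathbf k$ that preserve variables, since this only renames bound symbols. Call the resulting presentation *symmetric*.

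For a symmetric presentation, let $\Theta$ bound the number of patterns in each connected network that occurs in it. The *$k_j$-degree* of a monomial is its total degree in the indeterminates whose network mentions $k_j$.

### B.2. Two Lemmas

**Lemma B.1.** *Suppose $E=0$ is valid. Let $F$ be the summand of a term of maximal rank $m$ in a symmetric presentation. Then each monomial in the series of $F$ has $k_j$-degree at most $\Theta$ for some $j$. In particular, $F=0$ if $m=0$.*

*Proof.* Assign values to $I$ so that $\Delta_I=1$. For large domains, the sum of the terms is a rational function of the ground coordinates that is regular at the origin. By soundness, validity and Lemma 2.4, its Taylor series is zero.

We compute this series in terms of networks over $I$. Take a term with list $\mathbf k'$, and a monomial $y_H$ of its summand. In $\sum_{\mathbf k'}\Delta_{I\cup\mathbf k'}y_H$, expand the product $\Delta_{I\cup\mathbf k'}$.

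The part with no $\delta$ is the unrestricted sum $\sum_{\mathbf k'}y_H$. In every other nonzero part, at least one symbol of $\mathbf k'$ is eliminated by substitution. As in the proof of (3), each part is zero or a $\Lambda$-multiple of a network over $I$ with as many patterns as $H$.

Each homogeneous component of the Taylor series is therefore a finite combination of networks, with coefficients in $\mathbb K$. By Lemma A.1, every network has total coefficient zero.

Call an inner symbol *heavy* if it occurs in more than $\Theta$ patterns, counted with multiplicity. A symbol that was already inner in $H$ lies in one connected factor of $H$, so it is never heavy. Hence a network with $m$ heavy symbols arises only from the unrestricted sum in a term of rank $m$. Its heavy symbols are then exactly the list of that term.

Now let $y_H$ have $k_j$-degree greater than $\Theta$ for every $j$, and let $c$ be its coefficient in $F$. Let $H^*$ be $H$ with $\mathbf k$ made inner. It has $m$ heavy symbols, and their variables identify the term of the presentation.

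So the monomials that contribute to $H^*$ are exactly the images of $y_H$ under permutations of $\mathbf k$ that preserve variables. By symmetry, they all have coefficient $c$. The total coefficient of $H^*$ is a positive multiple of $c$, and therefore $c=0$. ∎

**Lemma B.2.** *Let $m\ge1$, and let $F\in R(I\cup\mathbf k)$ satisfy the conclusion of Lemma B.1. Choose distinct nonzero constants $\mathbf o=(o_1,\dots,o_m)$ outside $I$, with $o_j$ of the same variable as $k_j$. Then $F=F_1+\dots+F_m$ in $R(I\cup\mathbf o\cup\mathbf k)$, where the denominator of $F_j$ is a product of elements $\widetilde D$ with $k_j$ absent from $D$.*

*Proof.* Define an operator $T_j$ on $R(I\cup\mathbf k\cup\{o_1,\dots,o_{j-1}\})$ as follows. For each indeterminate $y$ that mentions $k_j$, let $y'$ be the indeterminate with $o_j$ in place of $k_j$. Substitute

$$y\mapsto y'+z(y-y'),$$

expand in powers of $z$, and add the coefficients of $z^0,\dots,z^\Theta$.

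At $z=0$, a denominator $\widetilde D$ becomes the normal form of $D[k_j:=o_j]$. So $T_j$ takes values in $R(I\cup\mathbf k\cup\{o_1,\dots,o_j\})$, and these values have denominators of the required kind.

On power series, $T_j$ acts monomial by monomial and preserves total degree. It preserves the $k_i$-degree for $i\ne j$, because $y$ mentions $k_i$ exactly when $y'$ does. It also fixes each monomial of $k_j$-degree at most $\Theta$, because adding the coefficients then amounts to setting $z=1$.

Take a monomial of $F$, with $k_j$-degree at most $\Theta$. Applying $1-T_1,\dots,1-T_{j-1}$ preserves this bound, and $1-T_j$ then gives zero. Consequently,

$$(1-T_m)\cdots(1-T_1)F=0.\tag{4}$$

Set $F_j=T_j(1-T_{j-1})\cdots(1-T_1)F$. By (4), the sum of the $F_j$ telescopes to $F$. ∎

### B.3. Conclusion of the Proof

Suppose $E=0$ is valid, and take a symmetric presentation of maximal rank $m\geq1$. Apply Lemmas B.1 and B.2 to each term of rank $m$. Let $I'$ consist of $I$ and all the new constants.

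Multiply the presentation by $\Delta_{I'}$. As in (2), separate the cases in which a summed symbol equals a new constant. These cases give terms of smaller rank over $I'$. What remains of a term of rank $m$ is

$$\sum_{j=1}^m\ \sum_{\mathbf k}\Delta_{I'\cup\mathbf k}F_j.$$

In the $j$th part, move the denominator of $F_j$ outside $\sum_{k_j}$ and apply (3) to the numerator. This gives a term of rank $m-1$.

We have obtained a presentation of smaller maximal rank. Symmetrize it and repeat. At rank zero, Lemma B.1 gives $\vdash\Delta_JE=0$, where $J$ consists of the labels of $E$ and finitely many constants.

It remains to remove $\Delta_J$, which we do by induction on the number of free symbols of $E$. If there are none, then $\vdash\Delta_J=1$. Otherwise, $1-\Delta_J$ is derivably a sum of multiples of indicators $\delta(a,b)$, where $a$ is a free symbol of $E$ and $b$ is zero or another name in $J$. We have

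$$\vdash\delta(a,b)E=\delta(a,b)E[a:=b].$$

The equation $E[a:=b]=0$ is valid and has fewer free symbols, so it is derivable. Hence $\vdash(1-\Delta_J)E=0$, and $\vdash E=0$. ∎

## C. Remaining Proofs

**Proof of Corollary 3.2.** We show by induction on the nesting of reciprocals that each subformula is derivably equal to a proper flat formula. Suppose a denominator $D$ is derivably equal to a proper flat $D'$. Then $D'B=C$ is valid, and so derivable by Theorem 3.1. Therefore

$$\vdash D^{-1}=D^{-1}CC^{-1}=D^{-1}DBC^{-1}=BC^{-1}.$$

Once both sides are flat, apply Theorem 3.1 again.

Suppose all variables are fixed. For each assignment to the free symbols of $D$, write out the sums and use ordinary arithmetic of fractions. Since all denominators are nonvanishing, this gives $D=C/B$ with nonvanishing polynomial $B$ and $C$. Indicators $\delta$ combine the finitely many assignments. ∎

**Proof of Theorem 3.3.** Run the construction of Appendix B. At each stage, test (4) for the terms of maximal rank, or test $F=0$ at rank zero. Each test is an identity between explicit rational functions over $\mathbb Q$. If a test fails, the equation is not valid, by Lemmas B.1 and B.2. If it succeeds, the splitting $F=\sum_jF_j$ holds and the construction continues. If all tests succeed, including those for the equations $E[a:=b]=0$, the construction yields a derivation.

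For the second statement, use induction on the number of open variables. If the equation is not valid, it fails at some size. Otherwise, its derivation is sound at all sizes where the constants of the derivation exist. At every remaining size, some open variable has one of finitely many known sizes. For each such variable and size, declare the variable fixed and apply the induction hypothesis. ∎

**Proof of Corollary 3.4.** Rule 2 is used only in Step 3 of Appendix A.3, on instances of the probability terms of the equation. In Step 2, the cells that come from one subscript fit in one world. Fitting in $k$ worlds is preserved by substitution, by deleting conjuncts, and by changing right-hand sides. This proves the first claim.

For the second, take $X\to Y$ and an isolated variable $Z$, with $d_X=k$ and $d_Y=d_Z=2$. Let $\alpha$ be the event $Y_0=0,\dots,Y_{k-1}=0$. The equation

$$P(\alpha,Z_{X=0}=0)=P(\alpha)\,P(Z_{X=0}=0)$$

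is valid, and each term has at most $k$ subscripts.

Now let $X,Y_0,\dots,Y_{k-1}$ be independent and uniform. Let $Z$ be the parity of the $Y_i$, flipped with probability $1/4$. This distribution satisfies the algebra and probability axioms, and Rules 1 and 3. It also satisfies Rule 2 for cells fitting in $k-1$ worlds, since $X$, $Z$ and any $k-1$ of the $Y_i$ are mutually independent. It violates the equation. ∎

**Proof of Theorem 3.5.** By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), there is an $r$ such that the polynomials $p\in\mathbb Z[n_1,\dots,n_r]$ with no root in $\mathbb N^r$ do not form a recursively enumerable set. Take $d_Y=r+1$, and put

$$a_{xi}=P(Y_x=i),\qquad n_i=\sum_xa_{xi},\qquad\eta=\sum_{i=1}^r\sum_xa_{xi}(1-a_{xi}).$$

Given $p$, compute a polynomial $L$ such that $L(d)$ bounds the absolute values of all first partial derivatives of $p^2$ on $[0,d]^r$. Define the polynomial formula

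$$E_p=p(n_1,\dots,n_r)^2+2L(d_X)\,\eta-1.$$

Round each $a_{xi}$ to the nearest integer. Since $\min(a,1-a)\le2a(1-a)$ on $[0,1]$, this gives an integer point $\mathbf n^*\in[0,d_X]^r$ with $\|\mathbf n-\mathbf n^*\|_1\le2\eta$. Hence $E_p\ge p(\mathbf n^*)^2-1$. If $p$ has no root in $\mathbb N^r$, then $E_p\ge0$ in every model.

If $p$ has a root $\mathbf n^*$, take any $d_X\ge\max(2,\sum_in_i^*)$. Let $Y_x=i$ for exactly $n_i^*$ values of $x$, for each $i\geq1$, and let $Y_x=0$ for the others. Then $E_p=-1$. Adding a little independent noise to each cell gives a positive model with $E_p<0$.

Thus $E_p\ge0$ holds in all positive models with large domains exactly when $p$ has no root in $\mathbb N^r$. ∎
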